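# Spectral Smoothing: Collective Robustness Without Locality on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with $N$ outputs is collectively robust if no single small perturbation of its input spoils many predictions. Certificates that model how the adversary divides its budget have so far required *locality*: each prediction must depend mainly on its own part of the input. We show that locality is unnecessary for standard Gaussian inputs. Our method, *spectral smoothing*, splits the input into random shares and feeds them one at a time into a polynomial, clipping singular values at every step. For arbitrary labels and fixed $\alpha,\rho\in(0,1]$, it yields a polynomial-time learner whose expected collective risk at $\ell_2$ radius $\Omega(\alpha^{10}\rho^3)\sqrt N$ is at most $\alpha$ above the best risk of *any* classifier at radius $\rho\sqrt N$. The guarantees hold over the draw of the clean input, not for every input, and the exponent of the running time is polynomial in $1/(\alpha\rho)$. They extend to other input distributions given a bi-Lipschitz normalizing flow. On a linear attention task, we reach expected risk $0.01$ at radius $\Omega(\sqrt N)$ for large $N$. On the same task, sound per-prediction ellipsoids of fixed shape, such as those of localized Gaussian smoothing, certify accuracy at most $\frac12+7\epsilon^{-2/3}$ at radius $\epsilon$.

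## 1 Introduction

Segmentation networks, graph neural networks and sequence taggers derive many labels from one input. An attacker may be able to flip any one of these labels and yet be unable to flip many with the same perturbation.

This difference can be very large. On Gaussian inputs, a balanced binary prediction typically lies within distance $O(1)$ of its decision boundary, by the isoperimetric inequality. In contrast, flipping a constant fraction of $N$ predictions can require distance $\Omega(\sqrt N)$. When there are about as many inputs as outputs, this budget lets the attacker move every coordinate by a constant.

Schuchardt et al. (2021) showed how to certify such behavior for models with small receptive fields. Localized randomized smoothing (Schuchardt et al., 2023) extends this to *softly local* models by giving each output its own noise distribution. It needs prior knowledge of which inputs matter to which outputs, and its authors conclude by calling for better local models. This leaves a basic question open. *If a task admits a collectively robust classifier, local or not, can we efficiently construct a provably robust one?*

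We answer yes for Gaussian inputs and budgets proportional to $\sqrt N$, at the cost of a dimension-free factor in the radius. The property that takes the place of locality is a bound on the singular values of the Jacobian at typical inputs. It is enough for this bound to hold on average, although the adversary is free to choose atypical inputs.

For Gaussian inputs, we contribute:

- **A collective certificate without locality** (Section 4.1). It applies to every base polynomial and can be made to fail on only an $e^{-\Omega(N)}$ fraction of clean inputs.
- **A black-box robustification** (Section 4.2). A model whose Jacobian singular values have bounded second and fourth moments can be replaced by one that is close on average and stable at radius $\Omega(\sqrt N)$.
- **A learner that competes with all classifiers** (Theorem 5.1, our main result). It runs in polynomial time for fixed $\alpha$ and $\rho$.
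- **A separation from localized Gaussian smoothing** by a factor of order $\sqrt N$ in the radius, on a linear attention task (Section 7).

## 2 Background and Related Work

**Collective certificates.** Randomized smoothing (Cohen et al., 2019) certifies a prediction by averaging it over input noise. Fischer et al. (2021) apply it to each output separately. Kumar & Goldstein (2021) bound the change of the whole output under isotropic noise. Schuchardt et al. (2021; 2023) combine per-prediction certificates through a budget allocation problem. All these certificates hold for each individual input, whereas ours involve the input distribution.

**Efficient robust learning.** Robust learning can be intractable on general distributions (Bubeck et al., 2019). Lange & Vasilyan (2025) learn halfspaces robustly under subgaussian isotropic log-concave inputs, building on polynomial regression (Kalai et al., 2008). Closest to our work, Lange et al. (2026a; 2026b) agnostically learn robust binary classifiers and real-valued Lipschitz functions under Gaussian inputs. Applying a single-output result $N$ times does not reach our regime. A map with $N$ coordinates that are each $L$-Lipschitz may be only $L\sqrt N$-Lipschitz, which is the entire factor at stake.

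**Robustifying typical behavior.** Ivkov & Schramm (2024) use spectral cleaning and clipping to protect approximate message passing against corruption of a principal minor. They need a description of the algorithm being protected. Ambrosio et al. (2018) approximate Gaussian Sobolev maps by Lipschitz maps. Their vector-valued bounds use the Frobenius norm of the Jacobian, which is of order $\sqrt N$ here.

**Borrowed tools.** Making a function multilinear by splitting a Gaussian goes back to Itô (1951). We also use the analysis of online gradient descent (Zinkevich, 2003) and rounding with exponential clocks (Buchbinder et al., 2013). To our knowledge, the clipped evaluation and its two properties, Theorems 4.1 and 4.3, are new.

## 3 Preliminaries

### 3.1 Collective Threat Model

An example consists of an input $x\in\mathbb R^D$ and $N$ labels $y_1,\dots,y_N\in\{1,\dots,C\}$. Except in Section 5.1, $x\sim\mathcal N(0,I)$. The labels may depend on $x$ and on each other arbitrarily. The *collective risk* of a Borel classifier $h$ is

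$$
R_\epsilon(h)=\mathbb E\Big[\max_{|\delta|\le\epsilon}\frac1N\sum_{n=1}^N \mathrm I[h_n(x+\delta)\ne y_n]\Big],\qquad \mathrm{OPT}_\epsilon=\inf_h R_\epsilon(h),
$$

where $|\cdot|$ is the Euclidean norm. The infimum has no restriction on architecture or running time.

Scores lie in $\Delta=\{q\in\mathbb R^{N\times C}: q\ge0,\ \sum_c q_{n,c}\le1\text{ for all }n\}$, so $|q|\le\sqrt N$. We identify label vectors with their one-hot encodings in $\Delta$ and write $\mathrm{Proj}$ for Euclidean projection onto $\Delta$. Running times treat real arithmetic, random sampling and singular value decomposition as primitives.

### 3.2 Shares and Multiaffine Polynomials

Fix $k\in\mathbb N$. With independent standard Gaussian vectors $G_1,\dots,G_k$ of average $\bar G$, define the *shares*

$$
w_j(x)=x/\sqrt k+G_j-\bar G,\qquad j=1,\dots,k.
$$

Then $x=\sum_jw_j/\sqrt k$. If $x$ is standard Gaussian, the shares are independent standard Gaussians. For a map $f$ on $\mathbb R^D$, write $\hat f(w)=f(\sum_jw_j/\sqrt k)$. The norm $\|\cdot\|$ is the Gaussian $L^2$ norm.

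Let $\mathcal H_j$ be the space of $\mathbb R^{N\times C}$-valued functions of $w_{j+1},\dots,w_k$ that are affine in each share. In particular, $\mathcal H_k=\mathbb R^{N\times C}$. Every $M\in\mathcal H_{j-1}$ decomposes uniquely as

$$
M=b+Aw_j,\qquad b\in\mathcal H_j,\quad A:\mathbb R^D\to\mathcal H_j\text{ linear},\qquad \|M\|^2=\|b\|^2+\|A\|_F^2. \tag{1}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal H_0$. The entries of $\phi(w)=(1,w_1)\otimes\dots\otimes(1,w_k)$ are orthonormal, so $\Pi$ can be estimated by sampling. If a random score vector $z$ satisfies $|z|\le B\sqrt N$, the average $P$ of $m$ independent copies of the coefficient tensor $z\otimes\phi(w)$ obeys

$$
\mathbb E P=\Pi\,\mathbb E[z\mid w],\qquad \mathbb E\|P-\mathbb EP\|^2\le B^2N(1+D)^k/m. \tag{2}
$$

## 4 Spectral Smoothing

Fix a level $L>0$ and a noise scale $0<\tau\le1/\sqrt k$. Let $\mathrm{clip}(A)$ lower all singular values of $A$ that exceed $L/\sqrt k$ to this value. This is the Frobenius projection onto an operator norm ball. It is therefore nonexpansive and does not increase $\|A\|_F$.

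**Definition (Clipped evaluation).** Given $P\in\mathcal H_0$ and shares $w$, set $M_0=P$. For $j=1,\dots,k$, decompose $M_{j-1}=b+Aw_j$ as in (1) and substitute the value of $w_j$ into

$$
M_j=b+\mathrm{clip}(A)\,w_j\in\mathcal H_j .
$$

The result is $F_P(w)=M_k$.

The matrix $A$ describes how share $j$ affects all outputs and all their interactions with later shares. It depends on the earlier shares, so the directions that get damped adapt to the input.

With fresh standard Gaussians $\xi_j$, put $\tilde w_j(x)=\sqrt{1-\tau^2}\,w_j(x)+\tau\xi_j$. The *smoothed scores* and the *reference scores* are

$$
S(x)=\mathbb E\,\mathrm{Proj}\,F_P(\tilde w(x)),\qquad S_0(x)=\mathbb E\,\mathrm{Proj}\,F_P(w(x)),
$$

with expectations over $G$ and $\xi$. We predict with $S$ and use $S_0$ only in the analysis.

### 4.1 The Collective Certificate

Clipping does not give $F_P$ a useful global Lipschitz constant. It does make each step Lipschitz in a fresh Gaussian vector. As a result, two runs on similar shares are exponentially unlikely to drift far apart. An adversary changes the law of $\xi$ by at most $\epsilon^2/(2\tau^2)$ in relative entropy, which is too little to make that event likely (proof in Appendix A).

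**Theorem 4.1 (Stability).** *Let $x\sim\mathcal N(0,I)$ and $Z_\epsilon(x)=\sup_{|\delta|\le\epsilon}|S(x+\delta)-S_0(x)|$. For every fixed $P\in\mathcal H_0$ and $\epsilon>0$,*

$$
\mathbb E Z_\epsilon\le\tau\sqrt{2k}\,\|P\|+\sqrt6\,L\epsilon/\tau .
$$

*For every $\beta\in(0,1)$, with probability at least $1-\beta$ over $x$,*

$$
Z_\epsilon(x)\le r:=\tau\sqrt{2k}\,\|P\|+\sqrt6\,L\sqrt{\epsilon^2/\tau^2+2\ln(1/\beta)} .
$$

**Corollary 4.2 (Certificate).** *Predict $\arg\max_cS_{n,c}(x)$, and let $\mu_n$ be the gap between the two largest scores of output $n$. With probability at least $1-\beta$ over $x\sim\mathcal N(0,I)$, every perturbation of norm at most $\epsilon$ changes at most*

$$
\max\Big\{|J|:J\subseteq\{1,\dots,N\},\ \sum_{n\in J}\mu_n^2\le8r^2\Big\}
$$

*predictions.*

The maximum is found by sorting the gaps. For fixed $k$ and $L$ and $\|P\|=O(\sqrt N)$, we can make $r$ any small multiple of $\sqrt N$ while keeping $\epsilon=\Omega(\sqrt N)$ and $\beta=e^{-\Omega(N)}$.

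### 4.2 Accuracy-Robustness Tradeoff

Next we bound what clipping costs in accuracy. We call $f$ *Sobolev* if $f$ and its weak Jacobian $\nabla f$ are square integrable under the Gaussian measure. With $\sigma_i$ denoting singular values, define

$$
\mathrm{exc}_L(f)^2=\mathbb E\sum_i\big(\sigma_i(\nabla f(x))-L\big)_+^2 .
$$

**Theorem 4.3 (Accuracy).** *For every $P\in\mathcal H_0$ and every Sobolev $f:\mathbb R^D\to\mathbb R^{N\times C}$,*

$$
\text{(a)}\quad\|F_P-\hat f\|\le\|P-\hat f\|+\sqrt k\,\mathrm{exc}_L(f),\qquad\quad \text{(b)}\quad\|\hat f-\Pi\hat f\|^2\le\frac{\mathbb E\|\nabla f\|_F^2}{\sqrt{2k}} .
$$

The proof is in Appendix B. By (a), clipped evaluation *never moves a polynomial away from any $L$-Lipschitz map*. In this respect it acts like a projection onto the set of these maps.

**Corollary 4.4 (Robustifying a model).** *Let $x\sim\mathcal N(0,I)$, $\alpha\in(0,1]$ and $s\ge1$. Let $g:\mathbb R^D\to\Delta$ be Sobolev with*

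$$
\mathbb E\sum_i\sigma_i(\nabla g)^2\le s^2N,\qquad \mathbb E\sum_i\sigma_i(\nabla g)^4\le s^4N. \tag{3}
$$

*From $(1+D)^{O(s^4/\alpha^4)}$ evaluations of $g$ at random inputs, one obtains smoothed scores $S$ such that, in expectation over these evaluations and $x$,*

$$
\mathbb E\sup_{|\delta|\le\epsilon}|S(x+\delta)-g(x)|\le6\alpha\sqrt N\qquad\text{for }\ \epsilon=\frac{\alpha^7}{2s^6}\sqrt N .
$$

Condition (3) only concerns infinitesimal perturbations of typical inputs, and $g$ itself need not be robust. The condition also covers a natural form of soft locality. If the absolute row and column sums of $\nabla g$ are at most $s_0\ge 1$, the Schur test gives (3) with $s=s_0\sqrt C$. The large entries may sit anywhere and may move with the input.

## 5 Competing with Every Classifier

**Theorem 5.1 (Main result).** *There is an absolute constant $c_0>0$ and an algorithm with the following property. Let $\alpha,\rho\in(0,1]$, and let $(x,y)$ have any joint distribution with $x\sim\mathcal N(0,I_D)$. From independent examples, the algorithm outputs a deterministic classifier $h^\star$ with*

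$$
\mathbb E\,R_{\epsilon'}(h^\star)\le\mathrm{OPT}_{\rho\sqrt N}+\alpha,\qquad \epsilon'=c_0\,\alpha^{10}\rho^3\sqrt N .
$$

*The expectation is over the examples and the algorithm's randomness. Training and prediction take time $\mathrm{poly}(N,C)\,(1+D)^{O(k)}$, where $k=O(\alpha^{-10}\rho^{-4})$.*

The first ingredient replaces an arbitrary competitor by a Lipschitz one.

**Lemma 5.2.** *Let $h$ be any classifier, $a\in(0,1)$ and $L=32/(a\rho)$. There is an $L$-Lipschitz map $f:\mathbb R^D\to\Delta$ with $\|\nabla f\|_F^2\le L^2N/a$ almost everywhere and*

$$
\mathbb E\langle y,f(x)\rangle\ge\big(1-R_{\rho\sqrt N}(h)-2a\big)N .
$$

This $f$ satisfies (3) with $s=L/\sqrt a$. So, up to small errors and dimension-free factors, the spectral condition is necessary for collective robustness at this scale, as well as sufficient.

The learner runs gradient ascent on $\mathbb E\langle y,f(x)\rangle$, with clipped evaluation in place of the projection onto Lipschitz maps. Set

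$$
a=\frac{\alpha}{14},\quad L=\frac{32}{a\rho},\quad k=\Big\lceil\frac{L^4}{a^6}\Big\rceil,\quad\tau=\frac{a^2}{\sqrt k},\quad T=\lceil a^{-2}\rceil,\quad m=\Big\lceil\frac{4(1+D)^k}{a^2}\Big\rceil .
$$

1. Start with $P_1=0$. For $t=1,\dots,T$, let $u_t=\mathrm{Proj}\,F_{P_t}$. Let $P_{t+1}$ be the average of $(u_t(w)+ay)\otimes\phi(w)$ over $m$ fresh examples, each split into shares $w$.
2. Take $P=P_t$ for a uniformly random $t\le T$. Fix polynomially many draws of $(G,\xi)$, and let $\tilde S$ be the resulting Monte Carlo version of $S$.
3. Draw independent unit exponentials $e_1,\dots,e_C$ once. Output $h^\star_n(x)=\arg\max_c(\tilde S_{n,c}(x)-a)_+/e_c$, with ties broken by a fixed order.

The adversary may know all of these draws. Appendix C contains the proofs.

### 5.1 Other Input Distributions

**Corollary 5.3.** *Let $x$ have any distribution, and let $G$ be an independent standard Gaussian vector. Suppose we can evaluate a bijection $\Psi$ of $\mathbb R^D$ such that $\Psi$ and $\Psi^{-1}$ are $\kappa$-Lipschitz and $\Psi(x+\sigma G)\sim\mathcal N(0,I)$, where $\sigma^2D\le\alpha\rho^2N/4$. Then Theorem 5.1 holds with excess risk $2\alpha$, radius $\epsilon'/(8\kappa^4)$ and $k=O(\kappa^4\alpha^{-10}\rho^{-4})$.*

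The heat flow construction of Kim & Milman (2012) shows that such maps often exist; see also Mikulincer & Shenfeld (2023).

**Proposition 5.4.** *Let $\sigma>0$. If $\mathrm{Cov}(x\mid x+\sqrt tG=z)\preceq\Gamma I$ for all $z$ and all $t\ge\sigma^2$, then a map $\Psi$ as above exists with $\kappa=\max\{1/\sigma,\ \sigma e^{\Gamma/(2\sigma^2)}\}$.*

The hypothesis holds with dimension-free $\Gamma$ for $1$-strongly log-concave distributions and for independent coordinates in $[-1,1]$. It also holds for Ising models on $\{\pm1\}^D$ with interaction matrix $0\preceq J\prec I$. Their covariance is at most $I/(1-\|J\|_{\rm op})$ under every external field (Eldan et al., 2022), and conditioning on $z$ only changes the field. When $D=O(N)$, $\sigma$ can be taken constant, so all constants remain dimension-free. Proofs are in Appendix D.

## 6 Limitations

Our guarantees require Gaussian inputs or access to a normalizing flow, and we do not learn the flow. Corollary 4.2 can fail on a small set of clean inputs that we do not know how to recognize. For inputs from an unknown source, localized smoothing thus gives a kind of guarantee that ours does not.

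The running time is polynomial only for fixed $\alpha$ and $\rho$, with an exponent far too large for practice. Theorem 5.1 compares risks at different radii. We have not optimized this loss and do not claim that it is necessary.

## 7 Comparison to Localized Smoothing

Let $x=(Q,K,V)$ consist of three $\ell\times\ell$ standard Gaussian matrices with $\ell\ge4$. The $N=\ell^2$ labels are the signs of the entries of the linear attention output $QK^\top V$.

We consider any classifier $h$ equipped with *ellipsoidal base certificates*, which assert that $h_n(x+\delta)=h_n(x)$ whenever $\delta^\top W_n\delta<\eta_n(x)$. The matrices $W_n\succeq0$ are fixed, and the measurable thresholds $\eta_n$ may depend on the input. Diagonal $W_n$ give the $\ell_2$ interface of Schuchardt et al. (2023, Definition 4.1). General $W_n$ also cover localized smoothing with full covariance matrices. Solving the budget allocation problem exactly gives the certified accuracy

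$$
\mathrm{CA}(\epsilon)=\mathbb E\min_{|\delta|\le\epsilon}\frac1N\sum_n\mathrm I\big[h_n(x)=y_n,\ \delta^\top W_n\delta<\eta_n(x)\big].
$$

**Proposition 7.1.** *On this task, $\mathrm{OPT}_{\rho\sqrt N}\le258\rho^{2/3}+3e^{-\ell/2}$ for all $\rho>0$. However, any ellipsoidal base certificates that are valid outside a set of inputs of probability $\beta$ satisfy*

$$
\mathrm{CA}(\epsilon)\le\tfrac12+7\epsilon^{-2/3}+\beta/2\qquad\text{for all }\epsilon>0 .
$$

The proof is in Appendix E. For large $\ell$, Theorem 5.1 therefore reaches expected risk $0.01$ at radius $\Omega(\sqrt N)$ in polynomial time. Localized Gaussian smoothing certifies little more than guessing once the radius is a large constant, whatever base model, covariances and sample size it uses.

## 8 Conclusion

On Gaussian inputs, collective robustness at radius proportional to $\sqrt N$ is governed by the spectrum of the Jacobian, and locality is only one way to control that spectrum. Whenever such robustness is attainable, it is attainable in polynomial time, up to a fixed excess risk and a dimension-free factor in the radius. It remains open whether certificates for individual inputs can be equally general, and whether clipped evaluation can be carried out inside a network without expanding it into a polynomial.

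## A Proof of Theorem 4.1 and Corollary 4.2

We use two standard facts (Boucheron et al., 2013).

- *Gaussian concentration.* A $\Lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(\varphi-\mathbb E\varphi)}\le e^{s^2\Lambda^2/2}$.
- *Change of measure.* For probability measures $\nu$ and $\nu_0$, we have $\mathbb E_\nu\varphi\le\ln\mathbb E_{\nu_0}e^\varphi+\mathrm{KL}(\nu\|\nu_0)$.

**Two coupled runs.** Since $x$ is Gaussian, the pairs $(w_j,\xi_j)$ are independent and standard Gaussian. Let $M_j$ and $M_j'$ be the states of the clipped evaluation on $w$ and on $\tilde w$. Define $\Phi_j\ge0$ by

$$
\Phi_j^2=\|M_j-M_j'\|^2+\tau^2(k-j)\big(\|M_j\|^2+\|M_j'\|^2\big),
$$

with norms taken in $\mathcal H_j$. Then $\Phi_0=\tau\sqrt{2k}\,\|P\|$ and $\Phi_k=|F_P(w)-F_P(\tilde w)|$.

Condition on the first $j-1$ pairs, and write $\mathbb E_j$ for the expectation over pair $j$. Let $(b,A)$ and $(b',A')$ be the decompositions (1) of the two previous states, with clipped matrices $\bar A$ and $\bar A'$. Then

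$$
M_j=b+\bar Aw_j,\qquad M_j'=b'+\bar A'\tilde w_j .
$$

The vectors $w_j$ and $\tilde w_j$ are standard Gaussian with correlation $\vartheta=\sqrt{1-\tau^2}\ge1-\tau^2$. Hence $\mathbb E_j\|M_j\|^2=\|b\|^2+\|\bar A\|_F^2\le\|M_{j-1}\|^2$, and likewise for $M'_j$. Because clipping is nonexpansive,

$$
\begin{aligned}
\mathbb E_j\|M_j-M_j'\|^2&=\|b-b'\|^2+\vartheta\|\bar A-\bar A'\|_F^2+(1-\vartheta)\big(\|\bar A\|_F^2+\|\bar A'\|_F^2\big)\\
&\le\|M_{j-1}-M_{j-1}'\|^2+\tau^2\big(\|M_{j-1}\|^2+\|M_{j-1}'\|^2\big).
\end{aligned}
$$

Together these give $\mathbb E_j\Phi_j^2\le\Phi_{j-1}^2$, and so $\mathbb E_j\Phi_j\le\Phi_{j-1}$.

**Concentration.** Moving $(w_j,\xi_j)$ by a unit vector moves each of $M_j$ and $M_j'$ by at most $L/\sqrt k$. Since $\Phi_j$ is a seminorm of $(M_j,M_j')$, its Lipschitz constant in $(w_j,\xi_j)$ is at most

$$
\sqrt{4+2\tau^2k}\;L/\sqrt k\le\sqrt6\,L/\sqrt k .
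$$

For $s>0$, Gaussian concentration gives $\mathbb E_je^{s(\Phi_j-\Phi_{j-1})}\le e^{3s^2L^2/k}$. Iterating over $j$ yields

$$
\mathbb E\,e^{\psi_s(x)}\le e^{3s^2L^2},\qquad\text{where }\ \psi_s(x)=\ln\mathbb E\big[e^{s(\Phi_k-\Phi_0)}\mid x\big]. \tag{4}
$$

**All perturbations at once.** Fix $x$ and any $\delta$ with $|\delta|\le\epsilon$. We have

$$
\tilde w_j(x+\delta)=\vartheta w_j(x)+\tau\Big(\xi_j+\frac{\vartheta\,\delta}{\tau\sqrt k}\Big).
$$

Perturbing the input of the second run therefore amounts to shifting the mean of $\xi$. The shifted law $\nu$ of $(G,\xi)$ has relative entropy at most $\epsilon^2/(2\tau^2)$ with respect to the original law. By Jensen's inequality, nonexpansiveness of $\mathrm{Proj}$ and change of measure,

$$
|S(x+\delta)-S_0(x)|\le\mathbb E_\nu\Phi_k\le\Phi_0+\frac1s\Big(\psi_s(x)+\frac{\epsilon^2}{2\tau^2}\Big).
$$

The right side does not depend on $\delta$, so it bounds $Z_\epsilon(x)$.

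By (4) and Jensen's inequality, $\mathbb E\psi_s\le3s^2L^2$. By (4) and Markov's inequality, $\psi_s\le3s^2L^2+\ln(1/\beta)$ with probability at least $1-\beta$. For $v>0$, the minimum of $3sL^2+v/s$ over $s$ is $L\sqrt{12v}$. Taking $v=\epsilon^2/(2\tau^2)$ and then $v=\epsilon^2/(2\tau^2)+\ln(1/\beta)$ proves the two claims. ∎

**Proof of Corollary 4.2.** If $Z_\epsilon(x)\le r$, then $|S(x+\delta)-S(x)|\le2r$ for all $|\delta|\le\epsilon$. Changing prediction $n$ requires $|S_n(x+\delta)-S_n(x)|^2\ge\mu_n^2/2$. Summing over the changed predictions gives the claim. ∎

## B Proof of Theorem 4.3 and Corollary 4.4

**Part (a).** Let $\Pi_i$ be the orthogonal projection onto functions that are affine in $w_i$ and otherwise arbitrary. These projections commute, and their product is $\Pi$. Put $f_j=\Pi_{j+1}\cdots\Pi_k\hat f$, so that $f_k=\hat f$ and $f_0=\Pi\hat f$.

Both $f_j$ and $M_j$ are $\mathcal H_j$-valued functions of $w_1,\dots,w_j$. In this proof we regard them as functions of all of $w$, and set

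$$
d_j=\|M_j-f_j\|,\qquad r_j=\|f_j-f_{j-1}\| .
$$

The functions $M_j$ and $f_{j-1}=\Pi_jf_j$ are affine in $w_j$, while $f_j-f_{j-1}$ is orthogonal to all such functions. Therefore

$$
d_j^2=\|M_j-f_{j-1}\|^2+r_j^2. \tag{5}
$$

Write $M_{j-1}=b+Aw_j$ and $f_{j-1}=b^f+A^fw_j$. Gaussian integration by parts shows that, for $u\in\mathbb R^D$,

$$
A^fu=k^{-1/2}\,\Pi_{j+1}\cdots\Pi_k\,\mathbb E_{w_j}[\nabla f(x)u],\qquad x=\sum_iw_i/\sqrt k .
$$

Define $\tilde A$ by the same formula, with the singular values of $\nabla f(x)$ truncated at $L$. Expectations and projections are contractions, so

$$
\|\tilde A\|_{\rm op}\le L/\sqrt k,\qquad\mathbb E\|A^f-\tilde A\|_F^2\le\mathrm{exc}_L(f)^2/k .
$$

Since $\mathrm{clip}$ is the projection onto a convex set containing $\tilde A$,

$$
\|\mathrm{clip}(A)-A^f\|_F\le\|\mathrm{clip}(A)-\mathrm{clip}(A^f)\|_F+\|\mathrm{clip}(A^f)-A^f\|_F\le\|A-A^f\|_F+\|\tilde A-A^f\|_F .
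$$

By (1) and Minkowski's inequality, $\|M_j-f_{j-1}\|\le d_{j-1}+\mathrm{exc}_L(f)/\sqrt k$. Combining this with (5) and inducting on $j$ gives

$$
d_k\le\Big(d_0^2+\sum_{j=1}^kr_j^2\Big)^{1/2}+\sqrt k\,\mathrm{exc}_L(f).
$$

Finally, $r_j^2=\|f_j\|^2-\|f_{j-1}\|^2$ telescopes to $\|\hat f-\Pi\hat f\|^2$. Adding $d_0^2=\|P-\Pi\hat f\|^2$ gives $\|P-\hat f\|^2$. ∎

**Part (b).** It suffices to treat scalar $f$. For the exponentials $E_u(x)=e^{\langle u,x\rangle-|u|^2/2}$, we have $\Pi\hat E_u=\prod_j(1+\langle u,w_j\rangle/\sqrt k)$. Thus

$$
\langle\Pi\hat E_u,\Pi\hat E_v\rangle=\Big(1+\frac{\langle u,v\rangle}k\Big)^k=\sum_{d\ge0}\pi_d\frac{\langle u,v\rangle^d}{d!},\qquad\pi_d=\prod_{i=0}^{d-1}\Big(1-\frac ik\Big).
$$

Here $\langle u,v\rangle^d/d!$ is the inner product of the degree-$d$ Hermite components of $E_u$ and $E_v$. The exponentials span a dense subspace of $L^2$. Hence $\|\Pi\hat f\|^2=\sum_d\pi_d\|f^{(d)}\|^2$ for every $f$ with Hermite components $f^{(d)}$.

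The claim now follows from $1-\pi_d\le\min\{1,d^2/(2k)\}\le d/\sqrt{2k}$ and $\sum_dd\,\|f^{(d)}\|^2=\mathbb E|\nabla f|^2$. ∎

**Proof of Corollary 4.4.** Take $k=\lceil s^4/\alpha^4\rceil$, $L=\sqrt k\,s^2/\alpha$ and $\tau=\alpha/\sqrt k$. Estimate $\Pi\hat g$ by a polynomial $P$ built from $\lceil4(1+D)^k/\alpha^2\rceil$ samples. By (2), (3) and part (b),

$$
\mathbb E\|P-\hat g\|^2\le\Big(\frac14+\frac1{\sqrt2}\Big)\alpha^2N\le\alpha^2N,\qquad\mathbb E\|P\|^2\le\frac54N .
$$

The inequality $(\sigma-L)_+\le\sigma^2/(4L)$ gives $\sqrt k\,\mathrm{exc}_L(g)\le\alpha\sqrt N/4$. By part (a) and Jensen's inequality, $\mathbb E|S_0(x)-g(x)|\le\frac54\alpha\sqrt N$.

Since $k\le2s^4/\alpha^4$, the stated radius is at most $\alpha\tau\sqrt N/L$. Theorem 4.1 then gives $\mathbb EZ_\epsilon\le(\sqrt{5/2}+\sqrt6)\alpha\sqrt N$. The two bounds add up to less than $6\alpha\sqrt N$. ∎

## C Proof of Lemma 5.2 and Theorem 5.1

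### C.1 A Lipschitz Competitor

Let $\epsilon=\rho\sqrt N$. Let $\mathcal C_r(x)$ be the convex hull of $\{h(x'):|x'-x|\le r\}$, and let $v_r(x)$ be its point of smallest norm. There are finitely many label vectors, so $v_r(x)$ is piecewise constant in $r$. Put

$$
v(x)=\frac1\epsilon\int_0^\epsilon v_r(x)\,dr\in\mathcal C_\epsilon(x).
$$

Suppose $t=|x-x'|\le\epsilon$. Then $\mathcal C_r(x)\subseteq\mathcal C_{r+t}(x')\subseteq\mathcal C_{r+2t}(x)$. The smallest point $p$ of a convex set satisfies $|q-p|^2\le|q|^2-|p|^2$ for every $q$ in that set. Hence

$$
|v_r(x)-v_{r+t}(x')|^2\le|v_r(x)|^2-|v_{r+2t}(x)|^2 .
$$

The integral of the right side over $[0,\epsilon]$ is at most $2tN$. Moreover, averaging $v_{r+t}(x')$ in place of $v_r(x')$ changes the result by at most $2t\sqrt N/\epsilon$. With Cauchy–Schwarz, we obtain

$$
|v(x)-v(x')|\le\sqrt{2Nt/\epsilon}+2t\sqrt N/\epsilon\le4\sqrt{Nt/\epsilon}.
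$$

The final bound is trivial for $t>\epsilon$.

We now apply a standard net argument (Benyamini & Lindenstrauss, 2000). On a maximal $t_0$-separated subset of $\mathbb R^D$ with $t_0=a^2\epsilon/64$, the map $v$ is Lipschitz with constant $4\sqrt{N/(\epsilon t_0)}=L$. By Kirszbraun's theorem, a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. Extend the restriction of $v$ and project onto $\Delta$ to obtain $\bar v$. Every $x$ is within $t_0$ of the net, so

$$
|\bar v(x)-v(x)|\le Lt_0+4\sqrt{Nt_0/\epsilon}=a\sqrt N .
$$

Let $f=(\bar v-a)_+$ entrywise. This map is $L$-Lipschitz and takes values in $\Delta$. Since $y$ is one-hot and $v(x)\in\mathcal C_\epsilon(x)$,

$$
\langle y,f(x)\rangle\ge\langle y,v(x)\rangle-2aN\ge\min_{|\delta|\le\epsilon}\langle y,h(x+\delta)\rangle-2aN .
$$

Taking expectations gives the accuracy claim.

At most $N/a$ entries of $f(x)$ are nonzero. At a point of differentiability, the other entries are at a minimum and have zero gradient. Each remaining row of $\nabla f$ has norm at most $L$, so $\|\nabla f\|_F^2\le L^2N/a$. ∎

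### C.2 Analysis of the Learner

Fix any classifier $h$, write $R=R_{\rho\sqrt N}(h)$, and take $f$ from Lemma 5.2.

**Ascent.** Theorem 4.3(b) and the choice of $k$ give $\|\hat f-\Pi\hat f\|^2\le a^2N$. Let $\bar y=\mathbb E[y\mid w]$. By (2), given $P_t$, the polynomial $P_{t+1}$ has mean $\Pi(u_t+a\bar y)$ and total variance at most $a^2N$. In particular, $\mathbb E\|P_t\|^2\le5N$ for all $t$.

Since $f$ is $L$-Lipschitz and takes values in $\Delta$, Theorem 4.3(a) gives $\|u_{t+1}-\hat f\|\le\|P_{t+1}-\hat f\|$. Therefore

$$
\begin{aligned}
\mathbb E\big[\|u_{t+1}-\hat f\|^2\mid P_t\big]&\le a^2N+\|\Pi(u_t+a\bar y-\hat f)\|^2+\|\hat f-\Pi\hat f\|^2\\
&\le\|u_t-\hat f\|^2-2a\langle\bar y,\hat f-u_t\rangle_{L^2}+3a^2N .
\end{aligned}
$$

Sum over $t$ and use $\|u_1-\hat f\|^2\le N$. The average of $\mathbb E\langle\bar y,\hat f-u_t\rangle_{L^2}$ is then at most $N/(2aT)+3aN/2\le2aN$. For the randomly selected $P$, this means

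$$
\mathbb E\langle y,S_0(x)\rangle\ge(1-R-4a)N. \tag{6}
$$

**Stability.** Let

$$
\epsilon_1=\frac{a^2\tau\sqrt N}{L}=\frac{a^4\sqrt N}{L\sqrt k}\ge\frac{a^7\sqrt N}{\sqrt2\,L^3}.
$$

The last expression equals $c_0\alpha^{10}\rho^3\sqrt N$ for an absolute constant $c_0$, and also $\epsilon_1\le\sqrt N$. By Theorem 4.1,

$$
\mathbb EZ_{\epsilon_1}\le(\sqrt{10}+\sqrt6)\,a^2\sqrt N\le6a^2\sqrt N. \tag{7}
$$

**Fixing the draws.** Let $B=\sqrt{D/a}+\sqrt N$. Except with probability $a$, the input $x$ and all its perturbations of norm at most $\epsilon_1$ lie in the ball of radius $B$. We claim that polynomially many draws ensure, for every $P$,

$$
\mathbb E\sup_{|x'|\le B}|\tilde S(x')-S(x')|\le a^2\sqrt N. \tag{8}
$$

For runs on any two share sequences $w$ and $w'$, nonexpansiveness of clipping gives

$$
\|M_j-M_j'\|\le(1+|w_j|)\,\|M_{j-1}-M_{j-1}'\|+(L/\sqrt k)\,|w_j-w_j'| .
$$

For a fixed draw, the map $x'\mapsto\mathrm{Proj}\,F_P(\tilde w(x'))$ is thus Lipschitz on the ball with constant $L\prod_j(1+B+|\tilde w_j(0)|)$. Each $\tilde w_j(0)$ is a centered Gaussian with covariance at most $I$. By Hölder's inequality, the expected Lipschitz constant is at most $\Lambda=L(1+B+\sqrt{D+k})^k$.

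Choose a $\theta$-net $\mathcal X$ of the ball with $\theta=a^2\sqrt N/(4\Lambda)$ and $|\mathcal X|\le(1+2B/\theta)^D$. With $m'$ draws, the error at each net point has mean at most $\sqrt{N/m'}$. By the bounded differences inequality, it is subgaussian with variance proxy $N/m'$. The left side of (8) is therefore at most

$$
2\theta\Lambda+\sqrt{N/m'}\,\big(1+\sqrt{2\ln|\mathcal X|}\big).
$$

So $m'=O\big(a^{-4}(1+D\ln(1+2B/\theta))\big)$ draws suffice.

**Rounding.** Fix $(x,y)$ and an output $n$, and write $p=S_{0,n}(x)$. Call $n$ *safe* if $p_{y_n}>2a$ and

$$
(p_{y_n}-2a)/e_{y_n}>p_c/e_c\qquad\text{for all }c\ne y_n .
$$

Safety does not depend on the perturbation. If $p_{y_n}>2a$, its probability over the exponentials is $(p_{y_n}-2a)/(\sum_cp_c-2a)\ge p_{y_n}-2a$. By (6), the expected fraction of unsafe outputs is at most $R+6a$.

Suppose $n$ is safe and $|\tilde S_n(x+\delta)-p|\le a$. The thresholded score of $y_n$ is then at least $p_{y_n}-2a$, and that of each other class $c$ is at most $p_c$. Hence $h_n^\star(x+\delta)=y_n$.

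By Cauchy–Schwarz, the fraction of outputs with $|\tilde S_n(x+\delta)-S_{0,n}(x)|>a$ is at most $|\tilde S(x+\delta)-S_0(x)|/(a\sqrt N)$. By (7) and (8), its maximum over $\delta$ contributes at most $7a$ in expectation on the event $|x|\le\sqrt{D/a}$. The complementary event contributes at most $a$. Altogether,

$$
\mathbb E\,R_{\epsilon_1}(h^\star)\le R+14a=R+\alpha .
$$

The algorithm does not depend on $h$, so we may take the infimum over $h$.

**Running time.** A clipped evaluation needs $k$ singular value decompositions of matrices with at most $NC(1+D)^k$ entries. Training uses $Tm$ evaluations and prediction uses $m'$. This gives the stated bound. ∎

## D Proof of Corollary 5.3 and Proposition 5.4

**Corollary 5.3.** Let $\epsilon=\rho\sqrt N$. Apply Theorem 5.1 to the examples $(\Psi(x+\sigma G),y)$, with $\rho/(2\kappa)$ in place of $\rho$.

By Markov's inequality, $\sigma|G|\le\epsilon/2$ except with probability $\alpha$. A latent perturbation of norm $\epsilon/(2\kappa)$ moves the preimage under $\Psi$ by at most $\epsilon/2$. For every $h$, the latent risk of $h\circ\Psi^{-1}$ at this radius is thus at most $R_\epsilon(h)+\alpha$. The learner returns $h^\star$ with expected latent risk at most $\mathrm{OPT}_\epsilon+2\alpha$ at radius $\epsilon'/(8\kappa^3)$.

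Draw $G_0$ once and output $x\mapsto h^\star(\Psi(x+\sigma G_0))$. A perturbation of norm $\epsilon'/(8\kappa^4)$ moves the latent point by at most $\epsilon'/(8\kappa^3)$. Averaging over $G_0$ completes the proof. ∎

**Proposition 5.4.** Let $p_t$ be the density of $x+\sqrt tG$. By the heat equation, the flow $X_t$ of the vector field $-\frac12\nabla\ln p_t$, started at time $\sigma^2$, transports $p_{\sigma^2}$ to $p_t$. The Jacobian of this field is

$$
\frac I{2t}-\frac{\mathrm{Cov}(x\mid x+\sqrt tG=z)}{2t^2}.
$$

It is symmetric, with eigenvalues between $\frac1{2t}-\frac\Gamma{2t^2}$ and $\frac1{2t}$. Integrating the derivative of $\ln|X_t(z)-X_t(z')|$ shows that $X_t/\sqrt t$ multiplies all distances by factors between $e^{-\Gamma/(2\sigma^2)}/\sigma$ and $1/\sigma$.

The map $X_t/\sqrt t$ transports $p_{\sigma^2}$ to the law of $x/\sqrt t+G$, which converges to $\mathcal N(0,I)$. By tightness and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $\Psi$. This limit obeys the same distance bounds and transports $p_{\sigma^2}$ to $\mathcal N(0,I)$. Its image is closed and has full Gaussian measure, so $\Psi$ is onto. ∎

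## E Proof of Proposition 7.1

Let $q_i$ be row $i$ of $Q$, and let $v_j$ be column $j$ of $V$. Entry $(i,j)$ of $QK^\top V$ is $\langle K,v_jq_i^\top\rangle$.

**A robust classifier exists.** Truncate the singular values of $Q$, $K$ and $V$ at $3\sqrt\ell$, compute $QK^\top V/\ell$, and take signs. Replacing one factor at a time shows that the map before the signs is Lipschitz with constant $9\sqrt3\le16$. A Gaussian $\ell\times\ell$ matrix has expected operator norm at most $2\sqrt\ell$. By Gaussian concentration, truncation alters a clean input with probability at most $3e^{-\ell/2}$.

Given $Q$ and $V$, each entry of the untruncated product $QK^\top V/\ell$ is a centered Gaussian with standard deviation $|q_i||v_j|/\ell$. Since $\mathbb E|q_i|^{-2}=1/(\ell-2)$, the entry lies in $[-t,t]$ with probability at most $2t$. A perturbation of norm $\rho\sqrt N$ moves at most a fraction $256\rho^2/t^2$ of the entries by $t$ or more. Taking $t=\rho^{2/3}$ proves the first claim.

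**Ellipsoids cannot certify this.** Fix an output $n=(i,j)$. Let $W$ be the block of $W_n$ that acts on $K$, and let $\omega=\mathrm{tr}(W)/N$. For $\theta>0$, consider the set of inputs

$$
\mathcal A=\{x:h_n(x)=y_n,\ \eta_n(x)>\theta\omega\}.
$$

Put $u=v_jq_i^\top/(|v_j||q_i|)$. Let $x^*$ be the input obtained by replacing $K$ with $K-2\langle K,u\rangle u$. This reflection preserves the input distribution and almost surely flips $y_n$.

If $x$ and $x^*$ both lie in $\mathcal A$, then $h_n(x)\ne h_n(x^*)$. If the certificate at $x$ is also valid, it follows that $(x^*-x)^\top W_n(x^*-x)>\theta\omega$. Viewed as a vector in $\mathbb R^N$, $u$ is independent of $K$ and satisfies $\mathbb E\,uu^\top=I/N$. So this quadratic form has mean $4\omega$. Markov's inequality gives $\Pr[x\in\mathcal A,\ x^*\in\mathcal A]\le4/\theta+\beta$, also when $\omega=0$. Hence

$$
\Pr[\mathcal A]\le\tfrac12+2/\theta+\beta/2 .
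$$

Now choose $\delta$ independently of $x$, uniformly on the sphere of radius $\epsilon$ in the $K$-block. Write $\delta=\epsilon\zeta/|\zeta|$ with $\zeta\sim\mathcal N(0,I_N)$. If $W\neq0$ has eigenvalues $\lambda_i\,\mathrm{tr}(W)$, a Chernoff bound gives, for $b>0$,

$$
\Pr[\zeta^\top W\zeta<b\,\mathrm{tr}(W)]\le e^{1/2}\prod_i(1+\lambda_i/b)^{-1/2}\le\sqrt{eb}.
$$

For $W=0$ the event is empty. The norm of $\zeta$ is independent of its direction, and $|\zeta|^2\le2N$ with probability at least $\frac12$. Therefore

$$
\Pr[\delta^\top W\delta<\theta\omega]\le2\Pr\Big[\zeta^\top W\zeta<\frac{2\theta}{\epsilon^2}\,\mathrm{tr}(W)\Big]\le\frac{2\sqrt{2e\theta}}{\epsilon}.
$$

If output $n$ is correct and certified against $\delta$, then $x\in\mathcal A$ or $\delta^\top W\delta<\theta\omega$. The minimum over perturbations is at most the average over this random $\delta$. Averaging over $n$ gives

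$$
\mathrm{CA}(\epsilon)\le\frac12+\frac2\theta+\frac{2\sqrt{2e\theta}}\epsilon+\frac\beta2 .
$$

Setting $\theta=\epsilon^{2/3}$ proves the second claim. ∎
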